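\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An Elementary Performance Analysis of Joint Covariance Estimation with Linear Structure}
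\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $K$ Gaussian covariance matrices of size $p\times p$ that lie in an unknown $r$ dimensional affine subspace, given $n$ samples for each. Soloveychik and Wiesel proposed a truncated singular value decomposition for this task and bounded its squared error by a multiple of $r(K+p^2)/n$ with high probability. We give a short, self-contained proof of their theorem for all $K,p,n$ and $r$. The key observation is that identifying some of the Gaussian variables in the decoupled noise matrix cannot decrease its trace moments, and turns it into the Kronecker product of two small Gaussian matrices. No concentration inequality, covering argument or singular vector perturbation theory is needed. The proof yields an explicit constant, removes the conditioning assumption of the original theorem, and allows the offset of the subspace to be unknown.
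\end{abstract}

\begin{IEEEkeywords}
Joint covariance estimation, truncated SVD, Khatri--Rao product, moment comparison.
\end{IEEEkeywords}

\section{Introduction}
Covariance matrices often have to be estimated for many related populations at once, with only a few samples from each. A structure common to the populations can then make up for the shortage of data, as in the joint estimation of graphical models \cite{guo,danaher}. Soloveychik and Wiesel \cite{sw} studied the case where the covariances lie in an unknown affine subspace of small dimension. Their algorithm arranges the vectorized Sample Covariance Matrices (SCMs) as the columns of one matrix and applies the Truncated Singular Value Decomposition (TSVD). Their main result, \cite[Theorem 1]{sw}, bounds its error for Gaussian data.

The substance of this result is a bound of order $\sqrt{(K+p^2)/n}$ on the spectral norm of the noise matrix, whose columns are the errors of the $K$ SCMs. The most common tools do not deliver it. The entries are only subexponential, so a covering argument with Bernstein's inequality leaves an extra term $(K+p^2)/n$, which is harmless only if $n\gtrsim K+p^2$. The classical matrix concentration inequalities \cite{tropp} lose a logarithmic factor. The argument in \cite{sw} therefore combines Weyl's and Wedin's inequalities with a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{alpt11}. The perturbation step can be replaced by a standard rank argument, in the spirit of \cite{am}, and this gives the shortest route known to us from existing results. It leaves the hard part untouched. One still has to verify Orlicz norm and boundedness conditions and invoke \cite{alpt11}, whose proof rests on truncation, nets and a uniform bound for sparse combinations of the columns from \cite{alpt10}.

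For $n=1$ the noise is closely related to a Khatri--Rao (columnwise Kronecker) product of Gaussian matrices, for which several bounds without logarithms are known. Ambainis, Harrow and Hastings \cite{ahh} found the sharp asymptotic norm in the complex case by estimating trace moments through diagrams, permutation counting and recursions. Bandeira, Lucca, Nizi\'c-Nikolac and van Handel \cite{blnv} obtained the order of the expected norm by iterating matrix concentration inequalities based on free probability. Similar matrices arise in ellipsoid fitting \cite{hkpx,bmmp}. These methods give more precise or more general results than the present problem requires, at the price of considerable machinery.

Our aim is to prove the theorem of \cite{sw} from first principles. The only tools are the Eckart--Young theorem, the inequalities of Jensen and Markov, and the moments of normal and $\chi^2$ variables. Like \cite{ahh}, we use trace moments, but we never count their terms. We place the $K$ groups on a square grid and let the groups in each row, and those in each column, share their Gaussian variables. This can only increase the moments, and the resulting matrix is a Kronecker product. We are not aware of an earlier use of this substitution. The general strategy of comparing trace moments term by term with those of a smaller Gaussian matrix appears in the work of Bandeira and van Handel \cite{bvh} on independent entries. Our decoupling step is a variant of classical Gaussian decoupling \cite{dlpg}, and we bound the moments of a Gaussian matrix by testing it on a random vector, as Dartois and McKenna \cite{dm} do for tensors.

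We begin with the notation and the statistical model. We then recall the algorithm, state its performance bound and deduce it from a single estimate of the noise. That estimate is proved in full in the Appendix.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector, and $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms of a matrix. The singular values of $\M$, in decreasing order, are $\sigma_j(\M)$, and $[\M]_r$ is the sum of the first $r$ terms of its SVD, with ties broken arbitrarily. The symbols $\I_d$, $\one$ and $\otimes$ denote the identity matrix, the all-ones vector and the Kronecker product. The vector $\vect(\M)$ lists the entries of $\M$ column by column, so that $\av\otimes\bv=\vect(\bv\av^T)$. For a symmetric $p\times p$ matrix, $\vech(\M)$ is the subvector formed by the $l=p(p+1)/2$ entries on and below the diagonal.

\section{Problem Formulation}
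\label{sec_model}
We observe independent vectors
\begin{equation}
\x_k^i\sim\mathcal{N}(\bm{0},\Q_k),\quad k=1,\dots,K,\quad i=1,\dots,n,
\end{equation}
in $\mathbb{R}^p$. The covariances may be singular, and we set
\begin{equation}
\lb=\max_k\norm{\Q_k}_2>0.
\end{equation}
The parameter to be estimated is the $l\times K$ matrix
\begin{equation}
\Y=[\vech(\Q_1),\dots,\vech(\Q_K)].
\end{equation}
All the $\Q_k$ lie in an affine subspace of known dimension $r\geqslant1$, that is,
\begin{equation}
\Y=\U\Z+\uv_0\one^T,
\label{model}
\end{equation}
with unknown $\U\in\mathbb{R}^{l\times r}$ and $\Z\in\mathbb{R}^{r\times K}$ and an offset $\uv_0\in\mathbb{R}^l$. For instance, diagonal and Toeplitz covariances both satisfy (\ref{model}) with $r=p$. Further examples are listed in \cite{sw}.

\section{TSVD Algorithm}
\subsection{The Basic Algorithm}
Form the SCMs $\Sm_k=\frac1n\sum_{i=1}^n\x_k^i\x_k^{iT}$ and the matrix
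\begin{equation}
\Sm=[\vech(\Sm_1),\dots,\vech(\Sm_K)].
\end{equation}
The TSVD estimator is
\begin{equation}
\widehat{\Y}=[\Sm-\widehat{\uv}_0\one^T]_r+\widehat{\uv}_0\one^T.
\label{tsvd}
\end{equation}
The algorithm of \cite{sw} takes $\widehat{\uv}_0=\Sm\one/K$, whereas its analysis there assumes a known offset, $\widehat{\uv}_0=\uv_0$. We treat both choices.

\subsection{TSVD Upper Performance Bound}
We first recall \cite[Theorem 1]{sw}. It takes the known offset to be $\uv_0=\bm{0}$ and assumes
\begin{equation}
\sigma_1(\Y)\leqslant\kappa\sqrt K\,\sigma_r(\Y),\qquad\sigma_r(\Y)\geqslant\epsilon,
\label{assm}
\end{equation}
for positive constants $\kappa,\epsilon$ independent of $K,p,n,r$. Its conclusion is that, with probability at least $1-2e^{-cp}$,
\begin{equation}
\norm{\widehat{\Y}-\Y}_F^2\leqslant C_1\lb^2(\kappa+\lb)^2\,\frac{r(K+C_2l)}{n},
\label{orig}
\end{equation}
where $c,C_1,C_2$ are also independent of $K,p,n,r$. We prove the following stronger statement, which does not require (\ref{assm}).

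\begin{theorem}
\label{main}
For all $K,p,n,r\geqslant1$ and either choice of $\widehat{\uv}_0$, the estimator (\ref{tsvd}) satisfies
\begin{equation}
\norm{\widehat{\Y}-\Y}_F^2\leqslant C\,\lb^2\,\frac{r(K+l)}{n},\qquad C=288e^3,
\label{bound}
\end{equation}
with probability at least $1-e^{-\max(p,\sqrt K)}$.
\end{theorem}

This gives (\ref{orig}) with $c=C_2=1$ and $C_1=C/\kappa^2$. In particular, the absolute constant $C_1=C$ works whenever $\kappa\geqslant1$.\footnote{For small $\kappa$ the constants in (\ref{orig}) cannot all be absolute. Take $r=1$, $\Q_k=K^{-1/2}\I_p$, $\kappa=K^{-1/2}$ and $\epsilon=1$. For $K\geqslant l$ the right-hand side of (\ref{orig}) would be $O(\lb^2/n)$. The left-hand side is at least $\norm{\mathbf{v}^T(\Sm-\Y)}^2$, where $\mathbf{v}$ is the leading left singular vector of $\Sm$, and $n/\lb^2$ times this quantity tends in law to $2\chi^2(K)$ as $n\to\infty$.}

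\begin{proof}[Proof of Theorem \ref{main}]
Let $\R=\Sm-\Y$ be the noise matrix. We first bound the error deterministically in terms of $\norm{\R}_2$, and then bound one high moment of $\norm{\R}_2$. The deterministic part is standard.

\begin{lemma}
\label{det_lem}
If $\M$ has rank at most $r$, then for every $\N$ of the same size,
\begin{equation}
\norm{[\M+\N]_r-\M}_F^2\leqslant8r\norm{\N}_2^2.
\end{equation}
\end{lemma}
\begin{proof}
By the Eckart--Young theorem, $[\M+\N]_r$ is closest to $\M+\N$ in spectral norm among matrices of rank at most $r$. It is thus within $\norm{\N}_2$ of $\M+\N$, and within $2\norm{\N}_2$ of $\M$. The claim follows since $[\M+\N]_r-\M$ has rank at most $2r$.
\end{proof}

If the offset is known, take $\M=\U\Z$ and $\N=\R$ to get $\norm{\widehat{\Y}-\Y}_F^2\leqslant8r\norm{\R}_2^2$. If it is estimated, let $\Pm=\I_K-\one\one^T/K$ and write
\begin{equation*}
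\widehat{\Y}-\Y=\big([\Y\Pm+\R\Pm]_r-\Y\Pm\big)+\R(\I_K-\Pm).
\end{equation*}
Lemma \ref{det_lem} applies to the first term, because $\Y\Pm=\U\Z\Pm$. The rows of that term are orthogonal to $\one$. The rows of the second term are multiples of $\one^T$, and its Frobenius norm is at most $\norm{\R}_2$. Hence in both cases
\begin{equation}
\norm{\widehat{\Y}-\Y}_F^2\leqslant(8r+1)\norm{\R}_2^2\leqslant9r\norm{\R}_2^2.
\label{det}
\end{equation}

The probabilistic part does not involve the structure (\ref{model}).

\begin{lemma}
\label{noise_lem}
For arbitrary covariances $\Q_k$ and every integer $m\geqslant\max(p,\sqrt K)$,
\begin{equation}
\E\norm{\R}_2^{2m}\leqslant\left(\frac{4e\lb m}{\sqrt n}\right)^{2m}.
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Choose $m=\max(p,\lceil\sqrt K\rceil)$. By Markov's inequality, with probability at least $1-e^{-m}$,
\begin{equation}
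\norm{\R}_2^2\leqslant16e^3\,\lb^2\,\frac{m^2}{n}\leqslant32e^3\,\lb^2\,\frac{K+l}{n},
\label{noise_hp}
\end{equation}
where we used $p^2\leqslant2l$ and $\lceil\sqrt K\rceil^2\leqslant2K+2$. Substituting this into (\ref{det}) gives (\ref{bound}).
\end{proof}

Applying Jensen's inequality in place of Markov's bounds the mean squared error as well:
\begin{equation}
\E\norm{\widehat{\Y}-\Y}_F^2\leqslant288e^2\,\lb^2\,\frac{r(K+l)}{n}.
\end{equation}
When the eigenvalues of all the $\Q_k$ are comparable, this has the order of the Cram\'er--Rao bound for unbiased estimators derived in \cite{sw}.

Note that the bound on $\norm{\R}_2$ in (\ref{noise_hp}) is larger by a factor of order $\sqrt K$ than the one stated in \cite[Lemma 6]{sw}. This factor is necessary. If all $\Q_k=\I_p$, the first row of $\R$ has $K$ independent, identically distributed entries of variance $2/n$, so $\norm{\R}_2^2\geqslant(2-o(1))K/n$ almost surely as $K\to\infty$. The discrepancy arises because \cite[Theorem 1]{alpt11} concerns $\R\R^T/K$ rather than $\R\R^T$. Theorem \ref{main} shows that the conclusion (\ref{orig}) is valid nonetheless.

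\section{Conclusion}
We have given an elementary proof of the performance bound of Soloveychik and Wiesel for joint covariance estimation. A rank argument reduces the error to the spectral norm of the noise. Decoupling and an identification of variables reduce that norm to one moment of a square Gaussian matrix. The bound holds for every sample size, including one sample per group, and needs no assumption on the singular values of the true parameter.

\appendices
\section{}
The proof of Lemma \ref{noise_lem} uses two simple facts about Gaussian moments. The first says that identifying variables cannot decrease the mean of a polynomial with nonnegative coefficients.

\begin{lemma}
\label{merge_lem}
Let $f$ be a polynomial in $N$ variables with nonnegative coefficients, and let $g_1,g_2,\dots$ be independent standard normal variables. For every map $\pi:\{1,\dots,N\}\to\{1,2,\dots\}$,
\begin{equation}
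\E f(g_1,\dots,g_N)\leqslant\E f(g_{\pi(1)},\dots,g_{\pi(N)}).
\end{equation}
\end{lemma}
\begin{proof}
The moment $\mu_d=\E g_1^d$ is the number of ways to split $d$ objects into pairs, namely $0$ for odd $d$ and $(d-1)!!$ for even $d$. Hence $0\leqslant\mu_d\mu_{d'}\leqslant\mu_{d+d'}$. It suffices to consider a monomial with exponents $d_1,\dots,d_N$. The claim then reads $\prod_j\mu_{d_j}\leqslant\prod_v\mu_{D_v}$, where $D_v=\sum_{j:\pi(j)=v}d_j$, and follows by repeated use of the previous inequality.
\end{proof}

\begin{lemma}
\label{gauss_lem}
If $\A$ is an $m\times m$ matrix with independent standard normal entries, then
\begin{equation}
\E\Tr\big[(\A\A^T)^m\big]\leqslant(2em)^m.
\end{equation}
\end{lemma}
\begin{proof}
Let $\gv\sim\mathcal{N}(\bm{0},\I_m)$ be independent of $\A$. Given $\A$, the variable $\norm{\A\gv}^2$ has the law of $\sum_j\sigma_j^2(\A)g_j^2$, whose $m$-th power is at least $\sum_j\sigma_j^{2m}(\A)g_j^{2m}$. Given $\gv$, the vector $\A\gv$ is $\mathcal{N}(\bm{0},\norm{\gv}^2\I_m)$. Therefore
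\begin{equation*}
(2m-1)!!\;\E\Tr\big[(\A\A^T)^m\big]\leqslant\E\norm{\A\gv}^{2m}=\big(\E\norm{\gv}^{2m}\big)^2.
\end{equation*}
The $\chi^2$ moment $\E\norm{\gv}^{2m}=m(m+2)\cdots(3m-2)$ is at most $(2m)^m$ by the inequality of arithmetic and geometric means. It remains to note that $(2m-1)!!\geqslant(2m/e)^m$, since concavity of the logarithm gives
\begin{equation*}
\sum_{j=1}^m\ln(2j-1)\geqslant\frac12\int_0^{2m}\ln t\,dt=m\ln\frac{2m}{e}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise_lem}]
Appending zero coordinates to the samples and adding groups with zero covariance changes neither $\norm{\R}_2$ nor $\lb$. We may thus assume that $p=m$ and $K=m^2$.

\emph{Decoupling.} The matrix
\begin{equation}
\bm{\Gamma}_k=2\lb\,\I_{2p}-\begin{pmatrix}\Q_k&\Q_k\\ \Q_k&\Q_k\end{pmatrix}
\end{equation}
is positive semidefinite, because the subtracted matrix has norm $2\norm{\Q_k}_2$. Draw pairs $(\bm{\xi}_k^i,\bm{\eta}_k^i)\sim\mathcal{N}(\bm{0},\bm{\Gamma}_k)$, independently of each other and of the data $\mathcal{X}=\{\x_k^i\}$, and put
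\begin{equation}
\av_k^i=\frac{\x_k^i+\bm{\xi}_k^i}{(2\lb)^{1/2}},\qquad
\bv_k^i=\frac{\x_k^i+\bm{\eta}_k^i}{(2\lb)^{1/2}}.
\end{equation}
Each pair $(\av_k^i,\bv_k^i)$ is jointly normal with covariance $\I_{2p}$, so all these vectors are independent and standard normal. Since $\E[\bm{\eta}_k^i\bm{\xi}_k^{iT}]=-\Q_k$, we also have
\begin{equation}
2\lb\,\E[\av_k^i\otimes\bv_k^i\mid\mathcal{X}]=\vect(\x_k^i\x_k^{iT}-\Q_k).
\label{cond}
\end{equation}
Let $\G$ be the $m^2\times m^2$ matrix whose $k$-th column is
\begin{equation}
\frac1{\sqrt n}\sum_{i=1}^n\av_k^i\otimes\bv_k^i.
\label{col}
\end{equation}
By (\ref{cond}), the matrix $2\lb n^{-1/2}\,\E[\G\mid\mathcal{X}]$ has columns $\vect(\Sm_k-\Q_k)$, so it contains $\R$ as a submatrix. Jensen's inequality and $\norm{\G}_2^{2m}\leqslant\Tr[(\G\G^T)^m]$ now give
\begin{equation}
\E\norm{\R}_2^{2m}\leqslant\left(\frac{2\lb}{\sqrt n}\right)^{2m}\E\Tr\big[(\G\G^T)^m\big].
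\label{step1}
\end{equation}

\emph{Identification.} The trace in (\ref{step1}) is a polynomial with nonnegative coefficients in the coordinates of the vectors $\av_k^i$ and $\bv_k^i$. Label the groups by pairs $k=(s,t)\in\{1,\dots,m\}^2$ and substitute
\begin{equation}
\av_{(s,t)}^i\mapsto\bm{\alpha}_s^i,\qquad\bv_{(s,t)}^i\mapsto\bm{\beta}_t,
\end{equation}
where all the $\bm{\alpha}_s^i$ and $\bm{\beta}_t$ are independent $\mathcal{N}(\bm{0},\I_m)$ vectors. By Lemma \ref{merge_lem}, the expected trace does not decrease. The column (\ref{col}) becomes
\begin{equation}
\Big(\frac1{\sqrt n}\sum_{i=1}^n\bm{\alpha}_s^i\Big)\otimes\bm{\beta}_t,
\end{equation}
and the vector in parentheses is again standard normal. In other words, $\G$ becomes $\A\otimes\B$, where $\A$ and $\B$ are independent $m\times m$ matrices with independent standard normal entries. Powers and traces of Kronecker products factor, so by Lemma \ref{gauss_lem},
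\begin{align}
\E\Tr\big[(\G\G^T)^m\big]
&\leqslant\E\Tr\big[(\A\A^T)^m\big]\;\E\Tr\big[(\B\B^T)^m\big]\nonumber\\
&\leqslant(2em)^{2m}.
\end{align}
Together with (\ref{step1}), this proves the lemma.
\end{proof}

\end{document}
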